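# PROBABILISTIC FORECASTING WITHOUT LOCALIZATION: A PHASE TRANSITION FOR AR–GARCH FORECASTERS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the minimax regret against gaussian AR($p$)–GARCH(1,1) forecasters under the logarithmic score when nothing is clipped. The regret is $O(\log T)$ over all real sequences if $p$ is at most a critical order, and linear in $T$ otherwise. For stationary noise and AR coefficients in the $\ell^1$ unit ball, the critical order is the tail index of the noise. We compute the slope and, to first order, the regret when the observations are bounded by a large constant.

**Keywords:** Probabilistic forecasting, minimax regret, GARCH models, tail index

## 1 Introduction

We ask whether the sequential calibration of gaussian forecasters needs any localization of the series. A forecaster announces a density $q_t$ for $y_t$ after seeing $y_1,\dots,y_{t-1}$. Its competitors announce the densities $f_{\theta,t}$ of $\mathcal N(m_t(\theta),\sigma_t^2(\theta))$, $\theta\in\mathcal K$. For the logarithmic score, the regret and the stochastic regret are
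$$
\mathrm{regret}_T(\theta)=\sum_{t=1}^T\log\frac{f_{\theta,t}(y_t)}{q_t(y_t)},\qquad
\mathrm{Regret}_T(\theta)=\sum_{t=1}^T\mathbb E_{t-1}\Big[\log\frac{f_{\theta,t}(y_t)}{q_t(y_t)}\Big].
$$

Wintenberger (2022) obtains $O(\log T)$ stochastic regret for AR means and ARCH variances. His competitors use clipped regressors, and the first two conditional moments of the series must stay in fixed intervals. Clipping may look like a technical device, since the parameter set is compact and the variances are bounded from below.

For the standard AR–GARCH model, the need for it depends on a comparison between the order $p$ of the mean and the tail index $\kappa$ of the noise. Here is the informal reason. The model gives probability about $M^{-\kappa}$ to a volatility burst of size $M$, so a forecaster who bets on the burst saves $\kappa\log M$. Once the volatility has subsided, the regressors can still be of size $M$ while the noise is of size one. The series then reveals the $p$ coefficients with precision $1/M$, and not knowing them in advance costs $p\log M$.

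**Related works.** The minimax regret for the logarithmic score is the logarithm of the integral of Shtarkov (1987). For regular models of dimension $d$ it equals $(d/2)\log T+O(1)$, see Rissanen (1996). Grünwald and Harremoës (2009) study its finiteness in exponential families, and Feder and Polyanskiy (2021) compare it with the regret in misspecified iid environments. Regression bounds such as those of Kakade and Ng (2004) depend on the size of the regressors, which here is the size of the series. Anava et al. (2013) assume bounded observations.

Kesten (1973) and Goldie (1991) identified the tail index. The ratio of past observations to current volatility, on which our analysis rests, is a known obstacle in estimation. Francq and Zakoïan (2004) prove asymptotic normality of the quasi-likelihood estimator without moments of the series for pure GARCH, but assume a fourth moment for ARMA–GARCH. Lange et al. (2011) censor large observations in the AR–ARCH model. We know of no earlier result relating the tail index to the growth of the worst-case regret.

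**Our contributions.** We define a critical order and prove an $O(\log T)$ bound, valid for every real sequence, when $p$ does not exceed it (Theorem 5). Beyond that order, the minimax regret is linear, with an explicit slope (Theorem 8). A single formula also covers observations bounded by $M$. The lower bound holds for all forecasters, gaussian or not. It is attained by a series that follows the model's own recursion, with sub-gaussian innovations whose law changes once. For the usual GARCH parameter set and the $\ell^1$ unit ball, the transition lies between $p=2$ and $p=3$ (Corollary 9). Finally, at the boundary of stationarity, even the well-specified stochastic regret is of order $\sqrt T$ (Theorem 10).

## 2 Preliminaries and assumptions

We set $y_t=0$ for $t\le0$ and fix $p\ge1$.

**Definition 1.** The AR–GARCH forecaster (Engle, 1982; Bollerslev, 1986) with parameter $\theta=(a,v)$, $v=(\omega,\alpha,\beta)$, is given by
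$$
m_t=\sum_{i=1}^pa_iy_{t-i},\qquad \varepsilon_t=y_t-m_t,\qquad \sigma_1^2=\omega,\qquad \sigma_{t+1}^2=\omega+\alpha\varepsilon_t^2+\beta\sigma_t^2 .
$$

Our only standing assumption concerns the competitors.

**(H1)** $\mathcal K=\{a\in\mathbb R^p:\|a\|_1\le b\}\times V$, where $0<b\le1$ and $V$ is a nonempty compact subset of $[1,\infty)\times[0,\infty)^2$.

The condition $\omega\ge1$ fixes the unit of measurement. Constants $C$ depend only on $p,b,V$ and may change from line to line.

Write $N_t=\varepsilon_t/\sigma_t$, $A_t=\alpha N_t^2+\beta$ and $\rho=b^{1/p}$. By induction, the impulse response of the AR filter at lag $j$ is at most $\rho^j$ in modulus. Hence
$$
|y_t|\le\sum_{n=1}^t\rho^{t-n}|\varepsilon_n|,\qquad \sigma_t^2=\omega\sum_{i=1}^tA_i\cdots A_{t-1}. \tag{1}
$$
We write $f_\theta$ and $q$ for the joint densities, so that $\mathrm{regret}_T(\theta)=\log(f_\theta(y)/q(y))$. For $M\in[1,\infty]$, let
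$$
R_T(M)=\inf_q\ \sup\big\{\mathrm{regret}_n(\theta):\ n\le T,\ \theta\in\mathcal K,\ \max_{t\le n}|y_t|\le M\big\},
$$
$$
S_n(M)=\int_{[-M,M]^n}\sup_{\theta\in\mathcal K}f_\theta(y)\,dy .
$$

**Proposition 1.** *$R_T(M)$ is also the minimax value of $\mathbb E[\mathrm{Regret}_n(\theta)]$ over $n\le T$, $\theta\in\mathcal K$ and all random series bounded by $M$ for which this expectation is defined. Moreover, $R_T(M)\le\log T+\max_{n\le T}\log S_n(M)$.*

**Proof.** The two regrets have the same expectation, and they coincide on deterministic series. For the inequality, extend each Shtarkov density $\sup_\theta f_\theta/S_n(M)$ arbitrarily after time $n$, and average over $n\le T$. $\square$

For a standard gaussian $N$, let $\Lambda(x)=\log\mathbb E[(\alpha N^2+\beta)^{x/2}]$, with $\Lambda(0)=0$.

**Definition 2.** The critical order of $v$ is $\kappa_v=\kappa_++\kappa_-$, where
$$
\kappa_+=\sup\{x\ge0:\Lambda(x)\le0\},\qquad \kappa_-=\sup\{x\ge0:\Lambda(-x)+\log b\le0\}.
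$$
Its rate at order $s\ge0$ is
$$
r_v(s)=\inf_{\gamma,\lambda\ge0,\ \gamma+\lambda=s}\ \max\{0,\ \Lambda(\gamma),\ \Lambda(-\lambda)+\log b\}.
$$

**Proposition 2.** *The function $r_v$ is nondecreasing and vanishes exactly when $s\le\kappa_v$. If $s>\kappa_v$, then $\alpha>0$ and $s=\gamma+\lambda$, where $\gamma,\lambda>0$ depend continuously on $s$ and*
$$
\Lambda(\gamma)=\Lambda(-\lambda)+\log b=r_v(s),\qquad \Lambda'(\gamma)>0>\Lambda'(-\lambda). \tag{2}
$$

**Proof.** If $\kappa_v=\infty$, which includes $\alpha=0$, one of the choices $\lambda=0$ and $\gamma=0$ gives $r_v\equiv0$. Suppose $\kappa_v<\infty$. Then $\Lambda$ is convex and smooth, on $\mathbb R$ if $\beta>0$ and on $(-1,\infty)$ if $\beta=0$. In the latter case it tends to infinity at $-1$.

The convex functions $\Lambda(x)$ and $\Lambda(-x)+\log b$ are nonpositive at $0$. Beyond $\kappa_+$ and $\kappa_-$ respectively, they therefore increase from $0$ to $\infty$ with positive derivatives. Let $\gamma(\xi)$ and $\lambda(\xi)$, $\xi>0$, be their inverses. Then $r_v(s)\le\xi$ if and only if $s\le\gamma(\xi)+\lambda(\xi)$. This sum is an increasing homeomorphism from $(0,\infty)$ onto $(\kappa_v,\infty)$, and the claims follow. $\square$

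**Example 1.**

1. If $\alpha=0$, the volatility is deterministic and $\kappa_v=\infty$.
2. Let $b=1$, $\alpha>0$ and $\mathbb E\log(\alpha N^2+\beta)<0$, the stationarity condition of Nelson (1990). Then $\kappa_-=0$, and $\kappa_v$ is the Kesten–Goldie tail index of the stationary noise. We have $p\le\kappa_v$ if and only if $\mathbb E[(\alpha N^2+\beta)^{p/2}]\le1$.
3. If $\beta=0<\alpha$, then $\kappa_-<1$ for every $b$.

All our bounds involve the function
$$
\Phi(T,M)=\sup_{v\in V}\ \inf_{0\le s\le p}\big\{(p-s)\log M+T\,r_v(s)\big\},\qquad \Phi(T,\infty)=T\sup_{v\in V}r_v(p).
$$

## 3 Fast rate holds up to the critical order

### 3.1 The ratio of regressors to volatility

The sensitivity of the likelihood to $a$ is governed by
$$
Z(\theta,y)=\max\big\{1,\ |y_{t-i}|/\sigma_t:\ 1\le t\le T,\ 1\le i\le p+1\big\}.
$$
Let $f_\theta^+$ be the density of $y$ under which $N_1,\dots,N_T$ are iid $\mathcal N(0,1+1/T)$, and let $\mathbb E_\theta^+$ be the corresponding expectation. The first proposition, proved in Appendix A.1, bounds the $p$th moment of $Z$.

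**Proposition 3.** *For all $\theta\in\mathcal K$, $T\ge1$ and $M\in[1,\infty]$,*
$$
\mathbb E_\theta^+\big[Z^p\,\mathbf 1\{\|y\|_\infty\le M\}\big]\le CT^{3p/2+3}e^{\Phi(T,M)}.
$$

The second one, proved in Appendix A.2, explains why this moment matters. A sequence with $Z\approx2^k$ calls for a grid of about $2^{kp}$ AR coefficients.

**Proposition 4.** *There is a constant $T_0$ such that, for $T\ge T_0$, there are sets $\mathcal K_{k,l}\subset\mathcal K$, $k,l\ge1$, of cardinality at most $C2^{kp}l^3T^{3p+12}$ with the following property. For every $\theta\in\mathcal K$ and $y\in\mathbb R^T$, one can find $l\ge1$, $k\le CTl$ and $\theta'\in\mathcal K_{k,l}$ such that*
$$
Z(\theta',y)\ge2^{k-2},\qquad f_\theta(y)\le Ce^{-l/4}f_{\theta'}^+(y).
$$

### 3.2 The regret bound

We combine the two propositions in Appendix A.3.

**Theorem 5.** *Under (H1), for all $T\ge1$ and $M\in[1,\infty]$,*
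$$
R_T(M)\le\Phi(T,M)+(5p+17)\log T+C.
$$
*In particular, if $p\le\kappa_v$ for every $v\in V$, then $R_T(\infty)=O(\log T)$.*

The last bound requires no moment, boundedness or convexity assumption on the series, and it includes the case $p=\kappa_v$. Mixing the forecasters over $T$ with weights $1/(T(T+1))$ removes the need to know the horizon, at a cost of $2\log(T+1)$.

## 4 Every forecaster has linear regret beyond the critical order

### 4.1 Volatility bursts

Fix $v\in V$ and $T>p$. Let $N_1,\dots,N_T$ be independent with symmetric densities, and generate $\sigma_t$ and $\varepsilon_t=\sigma_tN_t$ by the GARCH recursion. Independently, draw $a$ uniformly from
$$
\Omega_T=\{a:\|a\|_1\le b,\ a_p\ge b(1-1/T)\},
$$
and set $y_t=\sum_ia_iy_{t-i}+\varepsilon_t$. Let $\widetilde f_a$ be the density of $y$ given $a$.

Let $B_1\ge B_2\ge\cdots$ be the ordered values of $\rho^{T-t}|\varepsilon_t|$, $t\le T-p$, and let $D=1+\max_{t>T-p}|\varepsilon_t|$. These measure the signal and the noise left at the end of the series. The next result, proved in Appendix A.4, shows that the signal reveals $a$ in all $p$ directions.

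**Proposition 6.** *There is a random variable $J\ge-\log2$ such that, for every forecaster $q$ and every $x>0$,*
$$
\mathbb E\log\frac{\widetilde f_a(y)}{q(y)}\ge\mathbb EJ,\qquad \mathbb P\Big(\log\frac{\widetilde f_a(y)}{q(y)}<J-x\Big)\le e^{-x}. \tag{3}
$$
*For each $1\le k\le T-p$, with probability at least $1-p/\sqrt k$,*
$$
e^J\ge\frac{(B_k/4)^p-CD(TB_1+D)^{p-1}}{CT^pD^{2p}}. \tag{4}
$$

We now let the volatility rise and fall. Suppose $\alpha>0$. Let $\nu_+$ and $\nu_-$ be symmetric densities with finite Kullback–Leibler divergences $K_+$ and $K_-$ from the standard gaussian density $\varphi$. Assume that
$$
\mu_\pm=\pm\tfrac12\int\log(\alpha x^2+\beta)\,\nu_\pm(x)\,dx>0,
$$
and define
$$
u=\frac{\mu_-}{\mu_++\mu_-},\qquad h=u\mu_+=(1-u)\mu_-,\qquad g=ph+(1-u)\log b-uK_+-(1-u)K_- .
$$

**Proposition 7.** *Suppose $g>0$. Draw $N_t$ from $\nu_+$ for $t\le uT$ and from $\nu_-$ afterwards. Then $\log\|y\|_\infty\le hT+o_{\mathbb P}(T)$ and, uniformly over forecasters,*
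$$
\mathrm{regret}_T(a,v)\ge gT-o_{\mathbb P}(T),\qquad \mathbb E[\mathrm{Regret}_T(a,v)]\ge gT-o(T).
$$

The proof is in Appendix A.5.

### 4.2 The minimax regret

Exponential tilts of $\varphi$ match the upper bound, as shown in Appendix A.6.

**Theorem 8.** *Assume (H1) and $p>\kappa_v$ for some $v\in V$. If $T\to\infty$ and $\log M/\log T\to\infty$, then*
$$
R_T(M)\sim\Phi(T,M).
$$
*In particular,*
$$
\lim_{T\to\infty}\frac{R_T(\infty)}T=\sup_{v\in V}r_v(p)>0,
$$
*and $R_T(M)\sim(p-\inf_V\kappa_v)\log M$ when $\log T\ll\log M\ll T$.*

A stochastic regret bound $O(\log T+\log\delta^{-1})$ valid at every confidence level $1-\delta$ would integrate to a logarithmic bound in expectation. Beyond the critical order, no such bound can hold without a restriction on the series.

## 5 Consequences for probabilistic forecasting of time series

### 5.1 Usual parameter sets

**Corollary 9.** *Let $b=1$, and let $\omega$ range over a compact subset of $[1,\infty)$.*

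1. *For the parameter set $\alpha+\beta\le1$, $R_T(\infty)$ is $O(\log T)$ if $p\le2$ and linear if $p\ge3$.*
2. *For the ARCH(1) parameter set $\beta=0$, $\alpha\le\bar\alpha$, it is $O(\log T)$ if $\bar\alpha\le\alpha_p:=(\mathbb E|N|^p)^{-2/p}$ and linear otherwise.*

**Proof.** For the second claim, $\kappa_+\ge p$ if and only if $\alpha\le\alpha_p$. For $\alpha>0$ we have $\kappa_-<1$, and one of $\kappa_+,\kappa_-$ vanishes because $\Lambda$ is strictly convex and $b=1$. Thus $\kappa_v<p$ when $\alpha>\alpha_p$. For the first claim, $\Lambda(2)=\log(\alpha+\beta)\le0$, and $\alpha_p<1$ for $p\ge3$. $\square$

The first thresholds are $\alpha_1=\pi/2$, $\alpha_2=1$, $\alpha_3=(\pi/8)^{1/3}$ and $\alpha_4=1/\sqrt3$, and $\alpha_p\sim e/p$. For $p=2$, $b=1$, $\beta=0$ and $\alpha>1$, the identity $e^{\Lambda(x+2)}=\alpha(x+1)e^{\Lambda(x)}$ gives $\lambda=1-1/\alpha$ in (2). The slope is then
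$$
r_v(2)=\log\Big((2\alpha)^{\frac{1-\alpha}{2\alpha}}\,\Gamma\big(\tfrac1{2\alpha}\big)/\sqrt\pi\Big).
$$

The phenomenon does not require AR roots near the unit circle. By Example 1.3, ARCH(1) noise gives linear regret as soon as $p\ge\kappa_++1$, however small $b$ is.

Nor does it require non-gaussian data. If $\alpha>0$ and $\beta<1$, take centered gaussians $\nu_+$ and $\nu_-$ with a large and a small variance. Then $u$, $h$ and $K_\pm$ do not depend on $p$, so $g>0$ for large $p$. Thus a conditionally gaussian series with a single volatility break forces linear regret against unclipped models of high order.

### 5.2 Well-specified series

Let $R_T^{\rm ws}=\inf_q\sup_{\theta\in\mathcal K}\mathbb E_\theta[\mathrm{Regret}_T(\theta)]$, where the series has density $f_\theta$.

**Theorem 10.** *Let $V=\{v\}$ with $\alpha>0$.*

1. *If $\mathbb E\log(\alpha N^2+\beta)<0$, then $R_T^{\rm ws}=O(\log T)$ for every $p$.*
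2. *If $\mathbb E\log(\alpha N^2+\beta)=0$ and $b=1$, then $R_T^{\rm ws}$ is of exact order $\sqrt T$.*

See Appendix A.7 for the proof. For stationary noise and $p>\kappa_v$, the same compact model therefore has logarithmic regret when it is well specified and linear regret in the worst case.

### 5.3 Volatility driven by the observations

Definition 1 feeds the volatility with squared residuals. The joint forecaster in Section 5.3 of Wintenberger (2022) uses clipped squared observations instead. With positive coefficients, that choice can be unclipped safely.

**Proposition 11.** *Replace the volatility by $\sigma_t^2=\omega+\sum_{j=1}^dx_jy_{t-j}^2$, where $d\ge p$ and $(\omega,x)$ lies in a compact subset of $(0,\infty)^{d+1}$. Then $R_T(\infty)=O(\log T)$.*

**Proof.** Now $\sigma_t$ does not depend on $a$, and $|y_{t-j}|\le C\sigma_t$ for $j\le p$. Two parameters at distance $T^{-3}$ therefore satisfy (5) of Appendix A.2, hence also (6). A net of this mesh gives $S_T(\infty)\le CT^{3(p+d+1)}$ for large $T$. We conclude as in Appendix A.3. $\square$

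## 6 Conclusion and future works

Against AR–GARCH forecasters, logarithmic regret is possible without localization exactly when the AR order is at most the critical order. Otherwise, observations of size $M$ cost $(p-\kappa)\log M$ as long as $\log T\ll\log M\ll T$, and unrestricted observations cost a linear regret.

Our upper bound uses a forecaster that is neither gaussian nor computationally efficient, and the constant in front of $\log T$ is not optimized. It controls the regret on every path and the stochastic regret in expectation, but not the deviations of the latter. We also leave open higher-order GARCH models, and Proposition 11 with coefficients that may vanish.

## References

- O. Anava, E. Hazan, S. Mannor, and O. Shamir. Online learning for time series prediction. In *Conference on Learning Theory*, 2013.
- T. Bollerslev. Generalized autoregressive conditional heteroskedasticity. *Journal of Econometrics*, 31, 1986.
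- R. F. Engle. Autoregressive conditional heteroscedasticity with estimates of the variance of United Kingdom inflation. *Econometrica*, 50, 1982.
- M. Feder and Y. Polyanskiy. Sequential prediction under log-loss and misspecification. In *Conference on Learning Theory*, 2021.
- C. Francq and J.-M. Zakoïan. Maximum likelihood estimation of pure GARCH and ARMA-GARCH processes. *Bernoulli*, 10, 2004.
- C. M. Goldie. Implicit renewal theory and tails of solutions of random equations. *Annals of Applied Probability*, 1, 1991.
- P. Grünwald and P. Harremoës. Finiteness of redundancy, regret, Shtarkov sums, and Jeffreys integrals in exponential families. In *IEEE International Symposium on Information Theory*, 2009.
- S. M. Kakade and A. Y. Ng. Online bounds for Bayesian algorithms. In *Advances in Neural Information Processing Systems*, 2004.
- H. Kesten. Random difference equations and renewal theory for products of random matrices. *Acta Mathematica*, 131, 1973.
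- D. J. Kleitman. On a lemma of Littlewood and Offord on the distribution of certain sums. *Mathematische Zeitschrift*, 90, 1965.
- T. Lange, A. Rahbek, and S. T. Jensen. Estimation and asymptotic inference in the AR-ARCH model. *Econometric Reviews*, 30, 2011.
- N. Merhav and M. Feder. A strong version of the redundancy-capacity theorem of universal coding. *IEEE Transactions on Information Theory*, 41, 1995.
- D. B. Nelson. Stationarity and persistence in the GARCH(1,1) model. *Econometric Theory*, 6, 1990.
- J. Rissanen. Fisher information and stochastic complexity. *IEEE Transactions on Information Theory*, 42, 1996.
- Y. M. Shtarkov. Universal sequential coding of single messages. *Problems of Information Transmission*, 23, 1987.
- O. Wintenberger. Stochastic Online Convex Optimization; Application to probabilistic time series forecasting. Preprint hal-03125863v3, 2022. See also arXiv:2102.00729.

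## A Appendix

### A.1 Proof of Proposition 3

By (1), $|y_{t-i}|\le\rho^{-p-1}T\max_{n<t}\rho^{t-n}|\varepsilon_n|$ for $1\le i\le p+1$. Since $\rho^p=b$,
$$
Z^p\le1+CT^p\sum_{n<t\le T}b^{t-n}\frac{|\varepsilon_n|^p}{\sigma_t^p}.
$$
Fix $\gamma,\lambda\ge0$ with $s=\gamma+\lambda\le p$ such that $\xi=\max\{0,\Lambda(\gamma),\Lambda(-\lambda)+\log b\}$ is finite. If $M=\infty$, take $s=p$ and omit the powers of $M$ below.

We have $\sigma_t\ge1$ and $\sigma_t^2\ge\sigma_n^2A_n\cdots A_{t-1}$. On $\{\|y\|_\infty\le M\}$ we also have $|\varepsilon_n|\le2M$, so
$$
\frac{|\varepsilon_n|^p}{\sigma_t^p}\le(2M)^{p-s}\frac{|\varepsilon_n|^s}{\sigma_t^\lambda}\le(2M)^{p-s}\,\sigma_n^\gamma\,|N_n|^s\,(A_n\cdots A_{t-1})^{-\lambda/2}.
$$
By (1) again, $\sigma_n^\gamma\le(\omega T)^{p/2}\sum_{i\le n}(A_i\cdots A_{n-1})^{\gamma/2}$.

Inflating the variance of $N_t$ multiplies $A_t$ by a factor between $1$ and $1+1/T$. Hence
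$$
\mathbb E_\theta^+[A_t^{\gamma/2}]\le(1+1/T)^{p/2}e^\xi,\qquad b\,\mathbb E_\theta^+[A_t^{-\lambda/2}]\le e^\xi .
$$
The variables $|N_n|^s$ and $A_n^{-\lambda/2}$ are monotone in $|N_n|$ in opposite directions. Chebyshev's association inequality gives $b\,\mathbb E_\theta^+[|N_n|^sA_n^{-\lambda/2}]\le Ce^\xi$.

By independence, each of the at most $T^3$ triples $(i,n,t)$ contributes at most $CT^{3p/2}M^{p-s}e^{\xi T}$. The constant does not depend on $\gamma$ or $\lambda$, and we take the infimum over them. $\square$

### A.2 Proof of Proposition 4

**The grid.** Given $\theta$ and $y$, let $l=1+\lfloor T^{-1}\sum_tN_t^2\rfloor$, and define $k$ by $2^{k-1}\le Z(\theta,y)<2^k$. We have $\sigma_{t+1}\le C\sigma_t(1+|N_t|)$ and $\sum_t|N_t|\le Tl$. Thus all $\sigma_t$ and $|\varepsilon_t|$ are at most $U_l=e^{C_1Tl}$ for a constant $C_1$. By (1), $Z\le TU_l$, so $k\le CTl$.

Let $\eta=T^{-3}$. Partition $\mathcal K$ into cells in which any two points satisfy
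$$
\|a-a'\|_1\le\eta2^{-k},\qquad |\sqrt x-\sqrt{x'}|\le\eta(\sqrt x+1/U_l)\quad\text{for }x=\omega,\alpha,\beta .
$$
The first condition needs $C(2^kT^3)^p$ cells. For the second, cut the range of $\log(\sqrt x+1/U_l)$ into intervals of length $\log(1+\eta)$. This needs $CT^4l$ intervals per coordinate. Let $\mathcal K_{k,l}$ contain one point of each nonempty cell. It has the required cardinality.

**The approximation.** Let $\theta'\in\mathcal K_{k,l}$ lie in the cell of $\theta$, and use primes for its quantities. The definition of $Z$ gives $|\varepsilon_t'-\varepsilon_t|\le\eta\sigma_t$, and also $|\varepsilon_t'-\varepsilon_t|\le\eta\sigma_{t+1}$ when $t<T$.

Since $\sigma_{t+1}$ is the Euclidean norm of $(\sqrt\omega,\sqrt\alpha\,\varepsilon_t,\sqrt\beta\,\sigma_t)$,
$$
\begin{aligned}
|\sigma_{t+1}'-\sigma_{t+1}|\le{}&|\sqrt{\omega'}-\sqrt\omega|+|\sqrt{\alpha'}-\sqrt\alpha|\,|\varepsilon_t|+|\sqrt{\beta'}-\sqrt\beta|\,\sigma_t\\
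&+\sqrt{\alpha'}\,|\varepsilon_t'-\varepsilon_t|+\sqrt{\beta'}\,|\sigma_t'-\sigma_t| .
\end{aligned}
$$
Each of the first three terms is at most $2\eta\sigma_{t+1}$, the fourth is at most $C\eta\sigma_{t+1}$, and $\sqrt{\beta'}\sigma_t\le(1+2\eta)\sigma_{t+1}$. So $\delta_t=|\sigma_t'/\sigma_t-1|$ satisfies $\delta_1\le2\eta$ and $\delta_{t+1}\le(1+2\eta)\delta_t+C\eta$. We obtain
$$
|\sigma_t'/\sigma_t-1|\le CT^{-2},\qquad |\varepsilon_t'-\varepsilon_t|\le CT^{-2}\sigma_t,\qquad t\le T. \tag{5}
$$
For $T\ge T_0$, this yields $Z(\theta',y)\ge2^{k-2}$ and $N_t'^2\le N_t^2+CT^{-2}(1+N_t^2)$. Enlarging $T_0$ if necessary,
$$
\log\frac{f_{\theta'}^+(y)}{f_\theta(y)}=\sum_{t=1}^T\Big(\log\frac{\sigma_t}{\sigma_t'\sqrt{1+1/T}}+\frac{N_t^2}2-\frac{N_t'^2}{2(1+1/T)}\Big)\ge\frac1{4T}\sum_{t=1}^TN_t^2-C. \tag{6}
$$
The right-hand side is at least $l/4-C$. $\square$

### A.3 Proof of Theorem 5

For $T\ge T_0$, Proposition 4 gives
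$$
\sup_\theta f_\theta(y)\le C\sum_{l\ge1}e^{-l/4}\sum_{k\le CTl}\ \sum_{\theta'\in\mathcal K_{k,l}}2^{-kp}Z(\theta',y)^pf_{\theta'}^+(y).
$$
We integrate over $[-M,M]^T$ and apply Proposition 3. Since $\sum_ll^4e^{-l/4}<\infty$,
$$
S_T(M)\le CT^{9p/2+16}e^{\Phi(T,M)}.
$$
The sequence $S_n(\infty)$ is nondecreasing, because the integral of a supremum dominates the supremum of the integrals. Thus $S_n(M)\le S_{T_0}(\infty)\le C$ for $n<T_0$. As $\Phi$ is nonnegative and nondecreasing in $T$, Proposition 1 gives the bound. If $p\le\kappa_v$ on $V$, the choice $s=p$ shows that $\Phi=0$. $\square$

### A.4 Proof of Proposition 6

**The information bound.** This step is a form of the redundancy–capacity argument, see Merhav and Feder (1995). Let $Y_t=(y_t,\dots,y_{t-p+1})^\top$, and let $H$ be the matrix with columns $Y_{T-p},\dots,Y_{T-1}$. It depends on $y$ only. Define
$$
w(a\mid y)=\frac{\mathbf 1\{a\in\Omega_T\}}{2|\Omega_T|}+\frac{|\det H|}2\prod_{t=T-p+1}^T\frac1{\pi\big(1+(y_t-a^\top Y_{t-1})^2\big)} .
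$$
An affine change of variables gives $\int w(a\mid y)\,da\le1$. Set $e^J=|\Omega_T|\,w(a\mid y)\ge1/2$. Then
$$
\mathbb E\big[e^Jq(y)/\widetilde f_a(y)\big]\le\iint w(a\mid y)\,q(y)\,da\,dy\le1,
$$
and (3) follows from the inequalities of Jensen and Markov. Since $|\Omega_T|=2^{p-1}(b/T)^p/p!$, we have
$$
e^J\ge\frac{|\det H|}{CT^pD^{2p}}. \tag{7}
$$

**The determinant.** Let $F$ be the companion matrix of $a$, so that $Y_t=FY_{t-1}+\varepsilon_te_1$. Let $H_0$ have columns $F^jY_{T-p}$, $0\le j<p$. It is the matrix $H$ obtained by setting the last $p$ residuals to zero. By (1), the entries of $H_0$ are at most $CTB_1$ in modulus, and those of $H-H_0$ at most $pD$. Therefore
$$
|\det H-\det H_0|\le CD(TB_1+D)^{p-1}. \tag{8}
$$
Now $Y_{T-p}=G(F)e_1$, where $G(z)=\sum_{t\le T-p}\varepsilon_tz^{T-p-t}$. The matrix with columns $e_1,Fe_1,\dots,F^{p-1}e_1$ is triangular with unit diagonal. Hence
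$$
\det H_0=\det G(F)=\prod_{j=1}^pG(z_j),
$$
where the $z_j$ are the roots of $z^p=\sum_ia_iz^{p-i}$.

This equation and $\|a\|_1\le b\le1$ give first $|z_j|\le1$, and then $|z_j|\le\rho$. The product of the moduli is $a_p\ge\rho^p(1-1/T)$, so $|z_j|\ge\rho(1-1/T)$ for every $j$. Consequently, at least $k$ terms of the sum $G(z_j)$ have modulus at least $B_k/4$.

We use the Littlewood–Offord inequality of Kleitman (1965). If $k$ complex numbers have modulus at least $c$, their sum with independent uniform signs falls in a given open disc of radius $c$ with probability at most $\binom k{\lfloor k/2\rfloor}2^{-k}\le k^{-1/2}$.

The volatilities depend only on the $|N_t|$. Given $a$ and all the $|N_t|$, the signs of the $\varepsilon_t$ are thus independent and uniform. Conditioning also on the signs of the other terms, we get $\mathbb P(|G(z_j)|<B_k/4)\le k^{-1/2}$. A union bound over $j$, together with (7) and (8), proves (4). $\square$

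### A.5 Proof of Proposition 7

Apply the entropy inequality $\int\psi\,\nu_\pm\le K_\pm+\log\int e^\psi\varphi$ with $\psi(x)=\frac12\big|\log|x|\big|$. It shows that $\log|N_t|$, and hence $\log A_t$, is integrable under both laws. In particular, $\max_t\big|\log|N_t|\big|=o_{\mathbb P}(T)$.

Let $X_t=\frac12\sum_{j<t}\log A_j$. By (1),
$$
\log\sigma_t=X_t-\min_{i\le t}X_i+O(\log T),\qquad t\le T. \tag{9}
$$
Let $\tau$ be the piecewise linear function with $\tau(0)=\tau(1)=0$ and $\tau(u)=h$. The law of large numbers gives $\max_t|X_t-T\tau(t/T)|=o_{\mathbb P}(T)$. Since $\tau\ge0$ and $X_1=0$, we deduce
$$
\max_{t\le T}\big|\log|\varepsilon_t|-T\tau(t/T)\big|=o_{\mathbb P}(T).
$$
With (1), this proves the bound on $\|y\|_\infty$. It also gives $\log D=o_{\mathbb P}(T)$.

Put $K=uK_++(1-u)K_-$ and $L=h+(1-u)\log\rho$, so that $pL=g+K>0$. The piecewise linear function $\tau(x)+(1-x)\log\rho$ is nonpositive at $0$ and $1$ and equals $L$ at $u$. Its maximum is therefore $L$. For $k=\lfloor\sqrt T\rfloor$, the $k$ times preceding $uT$ show that both $\log B_1$ and $\log B_k$ equal $LT+o_{\mathbb P}(T)$.

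Since $L>0$, the second term in the numerator of (4) is negligible, and $J\ge pLT-o_{\mathbb P}(T)$. As $J\ge-\log2$, we also have $\mathbb EJ\ge pLT-o(T)$.

Finally, writing $\nu_t$ for the density of $N_t$,
$$
\mathrm{regret}_T(a,v)=\log\frac{\widetilde f_a(y)}{q(y)}-\sum_{t=1}^T\log\frac{\nu_t(N_t)}{\varphi(N_t)} .
$$
The last sum equals $KT+o_{\mathbb P}(T)$ and has mean $KT+O(1)$. Both claims follow from (3) with $x=\sqrt T$. $\square$

### A.6 Proof of Theorem 8

Choose $v$ and $s_0$ with $\kappa_v<s_0<p$. Distinguishing $s\le s_0$ from $s\ge s_0$ gives
$$
\Phi(T,M)\ge\min\{(p-s_0)\log M,\ T\,r_v(s_0)\}.
$$
So $\log T=o(\Phi)$, and Theorem 5 yields $R_T(M)\le(1+o(1))\Phi$.

For the lower bound, fix any $v$ with $\kappa_v<p$ and any $s\in(\kappa_v,p]$. With $\gamma,\lambda$ as in (2), take
$$
\nu_+(x)=(\alpha x^2+\beta)^{\gamma/2}e^{-\Lambda(\gamma)}\varphi(x),\qquad \nu_-(x)=(\alpha x^2+\beta)^{-\lambda/2}e^{-\Lambda(-\lambda)}\varphi(x).
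$$
These densities are symmetric and sub-gaussian. They satisfy $\mu_+=\Lambda'(\gamma)>0$, $\mu_-=-\Lambda'(-\lambda)>0$ and
$$
K_+=\gamma\mu_+-r_v(s),\qquad K_-=\lambda\mu_--r_v(s)+\log b .
$$
Thus $h=h(s)$ is positive and continuous, and
$$
g(s)=(p-s)h(s)+r_v(s)>0.
$$
By Proposition 7, $R_n(e^{(h+\epsilon)n})\ge(g-\epsilon)n$ for every $\epsilon>0$ and all large $n$. Since $R_T(M)$ is nondecreasing in both arguments,
$$
R_T(M)\ge(1-o(1))\,g(s)\min\{T,\ \log M/h(s)\}. \tag{10}
$$
It suffices to consider subsequences along which $\log M/T\to x\in[0,\infty]$.

**Case $x=\infty$.** Inequality (10) with $s=p$ gives $\liminf R_T(M)/T\ge r_v(p)$ for each such $v$. On the other hand, $\Phi\le T\sup_Vr_v(p)$.

**Case $x=0$.** Letting $s\downarrow\kappa_v$ after taking the limit in (10) gives $\liminf R_T(M)/\log M\ge p-\kappa_v$. On the other hand, $\Phi\le(p-\inf_V\kappa_v)\log M$.

**Case $0<x<\infty$.** Here $\Phi\sim T\sup_V\phi_v$, where $\phi_v=\inf_{0\le s\le p}\{(p-s)x+r_v(s)\}$. Since $\phi_v=0$ when $\kappa_v\ge p$, it is enough to prove $\liminf R_T(M)/T\ge\phi_v$ when $\kappa_v<p$.

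- If $x\ge h(p)$, use (10) with $s=p$.
- If $x=h(s)$ for some $s\in(\kappa_v,p)$, use that $s$.
- Otherwise, by continuity, $x<h(s)$ on all of $(\kappa_v,p]$. Letting $s\downarrow\kappa_v$ gives the lower bound $(p-\kappa_v)x\ge\phi_v$.

In all cases $R_T(M)\ge(1-o(1))\Phi$. The first two cases also give the two particular statements. $\square$

### A.7 Proof of Theorem 10

**Upper bounds.** Taking $s=0$ shows that $\Phi(T,M)\le p\log M$. Mix the forecasters of Theorem 5 for $M=e^j$, $j\ge1$, with weights $1/(j(j+1))$. For $T\ge2$, the mixture has regret at most $C(\log T+\log^+\|y\|_\infty)$. By (1) and (9),
$$
\mathbb E_\theta\log^+\|y\|_\infty\le C\log T+\mathbb E\max_{i\le t\le T}(X_t-X_i).
$$
If $\mathbb E\log A_1<0$, there is $x>0$ with $\Lambda(x)\le0$. Jensen's inequality bounds the last expectation by
$$
x^{-1}\log\sum_{i\le t\le T}\mathbb E\,e^{x(X_t-X_i)}\le2x^{-1}\log T.
$$
If $\mathbb E\log A_1=0$, Doob's inequality bounds it by $C\sqrt T$.

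**Lower bound.** Let $\mathbb E\log A_1=0$ and $b=1$. Apply Proposition 6 with standard gaussian $N_t$. Then $\widetilde f_a=f_{(a,v)}$, and (3) gives $R_T^{\rm ws}\ge\mathbb EJ$.

Let $\varsigma^2=\mathrm{Var}(\frac12\log A_1)\in(0,\infty)$. We have $\max_t\big|\log|N_t|\big|=o_{\mathbb P}(\sqrt T)$. By (9), Donsker's theorem and Lévy's identity, the process $\log|\varepsilon_t|/(\varsigma\sqrt T)$, indexed by $t/T$, converges in law for the uniform norm to $|W|$, where $W$ is a standard Brownian motion. For $k=\lfloor\sqrt T\rfloor$, it follows that
$$
\frac{(\log B_k,\ \log B_1,\ \log D)}{\varsigma\sqrt T}\ \Longrightarrow\ \Big(\max_{[0,1]}|W|,\ \max_{[0,1]}|W|,\ |W_1|\Big).
$$
The event $\{\max|W|>2|W_1|+1\}$ has positive probability. On the corresponding event for the series, the second term in the numerator of (4) is negligible. Hence $J\ge p\varsigma\sqrt T/2$ with probability bounded away from zero for large $T$. Since $J\ge-\log2$, we conclude that $\mathbb EJ\ge c\sqrt T$ for some $c>0$ and all large $T$. $\square$
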